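\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\Alg}{\textsc{Alg}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\E}{\mathbb{E}}

\title{Real Time Proportional Throughput with Randomization or Many Machines: What is long advance notice worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study real time scheduling without preemption, where jobs have release times and deadlines and the objective is the total processing time of the completed jobs. An input has $t$-advance-notice if each job of length $p$ is announced at least $tp$ before its release. Mottu showed that on one machine no amount of notice lets a deterministic algorithm reach competitive ratio $\frac12$. We pass this barrier in two settings, and in each we find the exact limit of the optimal ratio. Job lengths are unrestricted throughout.

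For jobs without slack on any number of identical machines, including one, we show that the optimal randomized ratio tends to $\frac23$ as $t\to\infty$.

Our main result allows arbitrary deadlines, and machines that come in pools, with each job eligible for some of the pools. As $t$ and the smallest pool size grow, the optimal ratio, in the worst case over the number of pools, tends to
\[
\rho^*=1-\frac{2}{3\sqrt e}=0.5956\ldots
\]
The algorithm is deterministic, and its guarantee covers many identical machines as a special case. The matching negative result uses many pools. It holds for randomized algorithms, every $t$ and every pool size, even without slack. The notice we use to come within $\varepsilon$ of either limit is $(1/\varepsilon)^{O(1/\varepsilon)}$.
\end{abstract}

\section{Introduction}

\subsection{Our model}

An input is a finite collection of jobs $J_j=(a_j,r_j,p_j,d_j)$. The algorithm first hears of $J_j$ at the announcement time $a_j$, when it learns the release time $r_j$, the processing time $p_j>0$ and the deadline $d_j\ge r_j+p_j$. It earns $p_j$ if it runs the job on one machine, without interruption, inside the \emph{window} $[r_j,d_j)$. A job that has started cannot be stopped. A job with no slack, that is with $d_j=r_j+p_j$, is called an \emph{interval}.

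The machines are divided into \emph{pools}, and each announcement also lists the pools for which the job is eligible. One may think of the room types of a hotel or the server types of a data centre. A single pool is the usual setting of identical machines. A single pool with one machine is the model of Mottu \cite{Mottu}, from whom we take the following definition.

\begin{definition}
An input has \emph{$t$-advance-notice} if $r_j-a_j\ge t\,p_j$ for every job.
\end{definition}

A large $t$ does not make the problem offline, because very short jobs can still be announced after a long one has started. We ask how much of the optimum a scheduler can secure when $t$ is large. Write $\rho^*=1-\frac{2}{3\sqrt e}$. For every integer $N\ge6$ and every $t\ge (N+1)^N$ we prove the following.

\begin{center}
\begin{tabular}{p{5.1cm}|p{4cm}|p{4.3cm}}
Setting & Algorithm & Negative result (randomized, every $t$)\\ \hline
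Intervals, any number of identical machines & $\frac23-\frac6N$, randomized (Theorem \ref{thm:intervals}) & $\frac23$ (Theorem \ref{thm:neg1})\\ \hline
Arbitrary deadlines, any number of pools of size at least $N^5$ & $\rho^*-\frac{11}{N}$, deterministic (Theorem \ref{thm:main}) & $\rho^*$ as the number of pools grows (Theorem \ref{thm:neg2})
\end{tabular}
\end{center}

\subsection{Related Works}

Advance-notice was introduced by Mottu \cite{Mottu} as an alternative to preemption. That paper obtains ratio $\frac15$ for $t\ge\frac12$ and shows that no deterministic algorithm does better than $\frac{t}{2t+1}$. Borodin, He and Mottu \cite{BHM} match this bound for $t\le\frac12$, obtain $\frac14$ for larger $t$, and extend the ratio $\frac14$ to $C$-benevolent weights when $t\ge1$. These results concern deterministic algorithms on one machine. We know of no earlier ratio above $\frac12$ in this model.

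Without notice, Lipton and Tomkins \cite{LT} show that randomized algorithms for intervals on one machine have ratio $O(1/\log\Delta)$, where $\Delta$ is the ratio of the longest length to the shortest. If a running interval may be revoked, Woeginger \cite{Woeginger} obtains the optimal deterministic ratio $\frac14$, and Fung, Poon and Zheng \cite{FPZ} obtain $\frac12$ with randomization.

Intervals on pools are studied under the name of reusable resources. The closest work is that of Ekbatani, Feng, Kash and Niazadeh \cite{EFKN}. For our objective, with large pools and no notice, they show that the optimal ratio is $1/(\ln\Delta+\Theta(1))$. When all lengths are equal it is $1-\frac1e$, as in online matching \cite{KVV,KP}. Our results show that notice removes the dependence on $\Delta$, but that no amount of it restores $1-\frac1e$.

Several of our tools are borrowed. The shifted grids follow Hochbaum and Maass \cite{HM} and Chan \cite{Chan}. Water-filling and its analysis by prices come from online matching \cite{KP,BJN}, where Feng and Niazadeh \cite{FN} also treat batches of arrivals by convex programs. The rounding uses the method of conditional expectations \cite{Raghavan}. The negative results use the triangular instance of \cite{KVV}, and barely overlapping long jobs with short jobs beneath them appear in Baruah et al.\ \cite{Baruah}. The difficulty that matching does not have is that two long jobs may conflict for only an instant, so a pool can be full at a few points and half empty elsewhere. Lemmas \ref{lem:half} and \ref{lem:batch}, which bound the cost of such conflicts, are the main new ingredients.

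\subsection{Preliminary}

An algorithm is \emph{$\rho$-competitive} if $\E[\Alg]\ge\rho\cdot\Opt$ on every input, where $\Opt$ is the value of the best offline schedule and the input is fixed before any coins are tossed. Our negative results are unaffected by stretching time, so they also hold for the asymptotic ratio used in \cite{Mottu}. We do not restrict running time.

Each pool gets its own copy of the time line, called an \emph{axis}. Integrals run over all axes unless we say otherwise. A \emph{placement} of $J_j$ is an interval $I=[s,s+p_j)$ inside its window, on the axis of an eligible pool. For a set $S$ of placements, $|S|$ is their total length and $n_S(\tau)$ is the number of them that contain the point $\tau$. Placements of distinct jobs form a schedule exactly when $n_S$ nowhere exceeds the pool size, since each can then be given an idle machine when it starts. We write $x^+=\max\{x,0\}$.

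\section{The Power of Long Advance-Notice}

\subsection{Cutting Time into Cells}

Both algorithms decide jobs of comparable size together, and treat much shorter jobs as unknown. Fix an integer $N\ge6$, let $\beta=N+1$, and assume throughout this section that the input has $\beta^N$-advance-notice.

For a \emph{shift} $h\in\{0,\dots,N-1\}$ and $i\in\mathbb Z$, put $L_i=\beta^{h+iN}$. The \emph{cells of level $i$} are the intervals
\[
\bigl[L_i(z+h/N),\;L_i(z+1+h/N)\bigr),\qquad z\in\mathbb Z .
\]
Since $\beta\equiv1\pmod N$, each is a union of cells of level $i-1$, its \emph{children}. A number $y$ \emph{has level $i$} if $\beta L_{i-1}<y\le L_i/\beta$.

\begin{definition}
A job is \emph{good} for $h$ if $d_j-r_j$ has some level $i$, $p_j$ has some level $i'$, and the window lies inside one cell of level $i$. That cell is the \emph{home} of the job. A good job is \emph{rigid} if $i'=i$ and \emph{fluid} if $i'<i$.
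\end{definition}

\begin{observation}\label{obs:good}
Every job is good for at least $N-5$ shifts. A rigid job is announced before its home begins.
\end{observation}

\begin{proof}
A number $y$ has no level exactly when $\lceil\log_\beta y\rceil$ is $h$ or $h+1$ modulo $N$. Applied to $p_j$ and $d_j-r_j$, this excludes at most four shifts. Suppose two other shifts $h\ne h'$ both fail. Then the window contains cell boundaries $g\in\beta^u(\mathbb Z+h/N)$ and $g'\in\beta^{v}(\mathbb Z+h'/N)$, say with $u\ge v$, and $d_j-r_j\le\beta^{v-1}$. As $\beta\equiv1\pmod N$, we have $g\in\beta^v(\mathbb Z+h/N)$. Hence $|g-g'|\ge\beta^v/N>d_j-r_j$, a contradiction.

A rigid job with a home of level $i$ has $r_j-a_j\ge\beta^Np_j>L_i$, and $L_i$ is the length of the home.
\end{proof}

We say that a cell \emph{opens} at its left endpoint, with parents opening before their children. So all rigid jobs of a cell are known when it opens. Only finitely many openings will require any action.

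\subsection{An Algorithm for Intervals on Identical Machines}

In this subsection there is one pool of $m$ machines and all jobs are intervals, so all good jobs are rigid. Call a family $S$ of intervals \emph{$k$-feasible} if $n_S\le k$ everywhere.

\begin{lemma}\label{lem:half}
For every finite family $\mathcal F$ of intervals and integer $k\ge0$, there is a random $k$-feasible $S\subseteq\mathcal F$ such that every $k$-feasible $O\subseteq \mathcal F$ satisfies
\[
\E\int(n_O-n_S)^+\le\tfrac12\,\E|S| .
\]
\end{lemma}

\begin{proof}
Consider the finite zero-sum game with payoff
\[
\tfrac12|S|-\int(n_O-n_S)^+=\int\Bigl(\tfrac12n_S+\min\{n_S,n_O\}-n_O\Bigr).
\]
By the minimax theorem, it is enough to answer each distribution of $O$ by an independent random $S$ with nonnegative expected payoff. Let $q_u(\tau)=\Pr[n_O(\tau)\ge u]$ and $\ell(\tau)=\min\{k,n_{\mathcal F}(\tau)\}$. A fixed $S$ has expected payoff
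\[
\Gamma(S)-\int\sum_{u=1}^{\ell}q_u,\qquad\text{where }\Gamma(S)=\int\sum_{u=1}^{n_S}\bigl(\tfrac12+q_u\bigr).
\]
An independent copy $S_0$ of $O$ has $\E\,\Gamma(S_0)=\int\sum_{u\le\ell}q_u(\frac12+q_u)$.

Next, remove from $\mathcal F$ a minimal subfamily with the same union, and repeat on what is left, $k$ times in all. Sort each removed subfamily by left endpoint. By minimality its odd members are pairwise disjoint, and so are its even members. Let $S_1$ collect all the odd members and $S_2$ all the even ones. Both are $k$-feasible, and $n_{S_1}+n_{S_2}\ge\ell$. Since $q_u$ is nonincreasing in $u$,
\[
\Gamma(S_1)+\Gamma(S_2)\ge\int\sum_{u\le\ell}\bigl(\tfrac12+q_u\bigr).
\]
Play $S_0,S_1,S_2$ with probabilities $\frac12,\frac14,\frac14$. The expected payoff is at least
\[
\int\sum_{u\le\ell}\Bigl(\tfrac12\bigl(q_u+\tfrac12\bigr)^2-q_u\Bigr)=\tfrac12\int\sum_{u\le\ell}\bigl(q_u-\tfrac12\bigr)^2\ge0.\qedhere
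\]
\end{proof}

Our first algorithm gives each cell $Q$ a budget $k(Q)$. The budget is $m$ if no proper ancestor of $Q$ is the home of a job.

\begin{algorithm}[H]
\caption{Code for $N$-\textsc{Draw}}
\begin{algorithmic}[1]
\State Pick a shift $h$ uniformly at random and ignore the jobs that are not good for it
\State When a cell $Q$ opens:
\State \quad Draw $S$ from Lemma \ref{lem:half}, for the jobs with home $Q$ and $k=k(Q)$
\State \quad Run each job of $S$ when it is released
\State \quad For each child $P$, set $k(P)\gets(k(Q)-s_P)^+$, where $s_P$ jobs of $S$ meet $P$
\end{algorithmic}
\end{algorithm}

By induction on the level, the accepted jobs with homes inside $Q$ are $k(Q)$-feasible. So the algorithm never runs out of machines.

\begin{theorem}\label{thm:intervals}
On any number of identical machines, $N$-\textsc{Draw} is $(\frac23-\frac6N)$-competitive for intervals with $(N+1)^N$-advance-notice.
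\end{theorem}

\begin{proof}
Fix $h$ and let $\gamma=1/(\frac32+\frac5\beta)$. Let $A(Q,k)$ be the expected value earned from jobs with homes inside $Q$, given $k(Q)=k$. We claim that $A(Q,k)\ge\gamma|O|$ for every $k$-feasible family $O$ of such jobs. This is trivial at levels too low to contain a home, and we proceed by induction on the level.

Let $O_0$ be the part of $O$ with home $Q$, and $O_P$ the part with homes inside the child $P$. If $u_P$ members of $O_0$ contain $P$, then $O_P$ fits on $k-u_P$ machines, each carrying at most $|P|$. Deleting at most $(s_P-u_P)^+$ of these machines makes it $k(P)$-feasible. Therefore
\[
A(Q,k)\ge\E|S|+\gamma\Bigl(|O|-|O_0|-\E\sum_P(s_P-u_P)^+|P|\Bigr).
\]
A job with home $Q$ meets at most two children that it does not contain, and it is more than $\beta$ times as long as a child. Hence
\[
\sum_P(s_P-u_P)^+|P|\le\int(n_S-n_{O_0})^++\tfrac2\beta\bigl(|S|+|O_0|\bigr).
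\]
By Lemma \ref{lem:half},
\[
0\le\E\int(n_S-n_{O_0})^+=\E|S|-|O_0|+\E\int(n_{O_0}-n_S)^+\le\tfrac32\E|S|-|O_0|.
\]
In particular $|O_0|\le\frac32\E|S|$. Together these give
$A(Q,k)\ge\gamma|O|+\bigl(1-\gamma(\frac32+\frac5\beta)\bigr)\E|S|=\gamma|O|$, as claimed.

Apply the claim to the cells of a level above all homes, with the good jobs of an optimal schedule. By Observation \ref{obs:good}, $\E[\Alg]\ge\gamma(1-\frac5N)\Opt\ge(\frac23-\frac6N)\Opt$.
\end{proof}

\subsection{A Fractional Algorithm for Arbitrary Deadlines and Pools}

We now allow slack and any number of pools, each of size $m$. We first build a fractional plan, and turn it into a schedule in the next subsection. Define
\[
\psi(c)=\begin{cases}\frac23c,&0\le c\le\frac12,\\[2pt] 1-\frac23e^{1/2-c},&\frac12\le c\le1.\end{cases}
\]
Informally, $\psi(c)$ is the value, per machine and unit of time, of keeping a fraction $c$ of a pool free for shorter jobs. The function is increasing and concave, with $\psi(0)=0$, $\psi(1)=\rho^*$ and $\psi'=\min\{\frac23,1-\psi\}$. Thus
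\begin{equation}\label{eq:psi}
\psi(c)-\psi(c')\le(c-c')\min\bigl\{\tfrac23,\,1-\psi(c')\bigr\}\qquad(0\le c'\le c\le1).
\end{equation}

We will have to pay for prices that sit on single points. The following variant of the rising sun lemma spreads them out.

\begin{lemma}\label{lem:spread}
On a bounded interval $Q$, let $\mu$ be a measure with bounded density and $\lambda$ a measure with finite support and total mass $\Lambda$. There is a set $U\subseteq Q$ with $\mu(U)\le2\Lambda$ such that $\mu(I\cap U)\ge\min\{\mu(I),\lambda(I)\}$ for every interval $I\subseteq Q$.
\end{lemma}

\begin{proof}
Start with $U=\emptyset$ and take the atoms $q$ of $\lambda$ one at a time. Add to $U$ the shortest closed interval extending rightwards from $q$ that contains $\mu$-mass $\lambda(q)$ not yet in $U$. If there is none, add all of $Q$ from $q$ onwards. Then do the same leftwards. Clearly $\mu(U)\le2\Lambda$.

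If $I\subseteq U$ there is nothing to prove, so let $\tau\in I\setminus U$. For each atom $q\in I$, the interval grown from $q$ towards $\tau$ stopped short of $\tau$. It therefore lies in $I$ and contributed new mass $\lambda(q)$.
\end{proof}

\begin{lemma}\label{lem:batch}
Let $\mathcal P$ be a finite set of placements inside a cell $Q$. Let $c_0$ be a function with values in $[0,1]$ that is constant on $Q$ on each axis. There are weights $x_I\ge0$ for $I\in\mathcal P$, summing to at most $1$ for each job, such that
\[
c_1:=c_0-\frac1m\sum_Ix_I\mathbf 1_I\ge0,
\]
and every schedule $O\subseteq\mathcal P$ satisfies
\begin{equation}\label{eq:batch}
\sum_{I\in O}\int_I\psi(c_1)+m\int_Q\bigl(\psi(c_0)-\psi(c_1)\bigr)\le\sum_Ix_I|I| .
\end{equation}
\end{lemma}

Note that $O$ may use all $m$ machines of a pool, while $x$ may use only $c_0m$.

\begin{proof}
An axis with $c_0=0$ contributes nothing to either side, so we delete such axes. Write $\ell=c_0-c_1$. The condition $\ell\le c_0$ need only be imposed at left endpoints of placements, so the admissible $x$ form a polytope. Choose $x$ in it to minimize $m\int_QF(c_1)$, where $F'=\psi$, and let $\mu$ be the measure with density $\psi(c_1)$.

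The derivative of the objective in $x_I$ is $-\mu(I)$. So $x$ also maximizes the linear function $x'\mapsto\sum_I\mu(I)x'_I$ over the polytope. Linear programming duality gives a number $z_j\ge0$ for each job and a finitely supported measure $\lambda$ such that:
\begin{itemize}
\item $z_j+\lambda(I)\ge\mu(I)$ for each placement $I\in\mathcal P$ of $J_j$, with equality if $x_I>0$;
\item $\ell=c_0$ at every atom of $\lambda$;
\item $\sum_jz_j+m\int c_0\,d\lambda=m\int\ell\,d\mu$.
\end{itemize}
Since $O$ uses each job at most once and $n_O\le m$,
\[
\sum_{I\in O}\mu(I)\le\sum_jz_j+m\int d\lambda=m\int\ell\,d\mu+m\int(1-c_0)\,d\lambda .
\]
The right side of \eqref{eq:batch} is $m\int\ell$. It therefore suffices to fix one axis, on which $\lambda$ has mass $\Lambda$, and to prove
\begin{equation}\label{eq:G}
\int_QG\ge(1-c_0)\Lambda,\qquad\text{where } G=\ell\bigl(1-\psi(c_1)\bigr)-\bigl(\psi(c_0)-\psi(c_1)\bigr).
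\end{equation}

By \eqref{eq:psi} we have both $G\ge0$ and $G\ge\ell/3-\ell\,\psi(c_1)$. Moreover
\[
\frac\ell3\ge\Bigl(\frac{2\ell}{c_0}-\frac12\Bigr)\psi(c_1).
\]
This is trivial if the bracket is negative. Otherwise, after replacing $\psi(c_1)$ by its upper bound $\frac23(c_0-\ell)$, it rearranges to $(c_0-2\ell)^2\ge0$. Thus
\begin{equation}\label{eq:pointwise}
G\ge\Bigl(\Bigl(\frac2{c_0}-1\Bigr)\ell-\frac12\Bigr)\psi(c_1).
\end{equation}

Take $U$ from Lemma \ref{lem:spread}. If $x_I>0$ then $\lambda(I)\le\mu(I)$, and so $\mu(I\cap U)\ge\lambda(I)$. Summing with weights $x_I/m$ gives $\int_U\ell\,d\mu\ge\int\ell\,d\lambda=c_0\Lambda$. Using \eqref{eq:pointwise} on $U$ and $G\ge0$ elsewhere,
\[
\int_QG\ge\Bigl(\frac2{c_0}-1\Bigr)c_0\Lambda-\frac12\cdot2\Lambda=(1-c_0)\Lambda,
\]
which is \eqref{eq:G}.
\end{proof}

To apply the lemma we need finitely many placements for the rigid jobs with home $Q$. Call a start time \emph{canonical} if it has the form $b+\sigma$, where $b$ is the release time of one of these jobs or the left endpoint of a child of $Q$, and $\sigma$ is the total length of a subset of these jobs. Any schedule of these jobs can be made canonical by moving each job left by less than the length of a child. To do so, go through each machine from left to right. Move each start back to the latest of the job's release time, the new finishing time of its predecessor, and the left endpoint of the child containing the start.

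The \emph{shadow} $\widehat I$ of a placement $I$ of a rigid job is the union of the children of its home that meet $I$, on the same axis. The algorithm below is defined for a fixed shift $h$ and considers only good jobs. It maintains a function $c$, the unreserved fraction of each pool at each time. At any one instant, openings are handled before releases.

\begin{algorithm}[H]
\caption{Code for $N$-\textsc{Reserve} with shift $h$}
\begin{algorithmic}[1]
\State $c\gets1$ everywhere
\State When a cell $Q$ that is the home of some rigid job opens:
\State \quad Find $x$ by Lemma \ref{lem:batch}, for the canonical placements of these jobs and $c_0=c$
\State \quad $c\gets\bigl(c-\frac1m\sum_Ix_I\mathbf 1_{\widehat I}\bigr)^+$ \Comment{reserves work $w=\sum_Ix_I|I|$}
\State When a fluid job $J_j$ is released:
\State \quad $D_j\gets$ the union of the children of its home inside $(r_j,d_j)$, on all eligible axes
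\State \quad $\theta_j\gets$ the least $\theta\ge0$ with $m\int_{D_j}(c-\theta)^+\le p_j$
\State \quad $v_{j,P}\gets m\int_P(c-\theta_j)^+$ for each of these children $P$ on each of these axes
\State \quad $c\gets\min\{c,\theta_j\}$ on $D_j$ \Comment{reserves work $w=\sum_Pv_{j,P}$}
\end{algorithmic}
\end{algorithm}

In words, rigid jobs are planned one batch at a time, and a fluid job is poured into the emptiest parts of its window. We call each of these events a \emph{step}.

\begin{observation}\label{obs:laminar}
If a cell $Z$ has not yet opened, then every child of an opened cell either contains $Z$ or is disjoint from it. In particular $c$ is constant on $Z$ on each axis, as line 3 requires.
\end{observation}

\begin{proof}
Otherwise the child lies strictly inside $Z$. Its parent then lies inside $Z$ and cannot have opened. Each step changes $c$ uniformly on children of an opened cell, which gives the second claim.
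\end{proof}

\begin{lemma}\label{lem:fractional}
Let $W_h$ be the total work reserved with shift $h$. Then $\frac1N\sum_hW_h\ge\rho^*(1-\frac5N)^2\,\Opt$.
\end{lemma}

\begin{proof}
Fix $h$, and let $O$ consist of the placements $I_j$ of the good jobs in a fixed optimal schedule. By Observation \ref{obs:good} it suffices to show that $W_h\ge\rho^*(1-\frac5N)|O|$.

Let $y=\rho^*-\psi(c)$ be the \emph{price} of time. It starts at $0$ and only increases. Put $Y=m\int y$. We give each job of $O$ a \emph{credit} $u_j\ge0$, so that in a step reserving work $w$,
\begin{equation}\label{eq:step}
(\text{increase of }Y)+(\text{credits of the jobs of this step})\le\bigl(1+\tfrac2\beta\bigr)w .
\end{equation}
Below, $L$ is the length of a child of the home in question.

\begin{description}
\item[Case 1: a rigid step.] Make the placements in $O$ of the jobs of this step canonical, moving $I_j$ to $I_j'$, and set $u_j=\int_{I'_j}\psi(c_1)$. If $c$ dropped only to $c_1$, Lemma \ref{lem:batch} would bound the left side of \eqref{eq:step} by $w$. Since $|\widehat I|-|I|\le2L\le2|I|/\beta$ and $\psi'\le1$, the use of shadows adds at most $2w/\beta$. This proves \eqref{eq:step}. From now on $c\le c_1$ on the home. As $I_j$ moved by less than $L<p_j/\beta$, the final price satisfies
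\[
u_j+\int_{I_j}y\ge\rho^*p_j-\rho^*L\ge\rho^*\bigl(1-\tfrac1\beta\bigr)p_j .
\]
\item[Case 2: a fluid step.] Set $u_j=p_j\psi(\theta_j)$. This equals $w\,\psi(\theta_j)$, because $w=p_j$ unless $\theta_j=0$. By \eqref{eq:psi}, $Y$ increases by at most $w(1-\psi(\theta_j))$. This proves \eqref{eq:step}. From now on $y\ge\rho^*-\psi(\theta_j)$ on $D_j$.
\end{description}

In Case 2 the placement $I_j$ need not lie in $D_j$, so we widen the final price. For $v\ge0$, extend each maximal interval of the set $\{y>v\}$ on both sides by $\frac1{\beta-2}$ of its length, and let $T_v$ be the union of the results. Put $\hat y(\tau)=\int_0^\infty\mathbf 1[\tau\in T_v]\,dv$. Then $\hat y\ge y$ and $\int\hat y\le\frac\beta{\beta-2}\int y$.

On each eligible axis, $D_j$ is an interval of length at least $(\beta-2)L$ that misses at most $L$ at either end of the window. So $\hat y\ge\rho^*-\psi(\theta_j)$ on the whole window, and $u_j+\int_{I_j}\hat y\ge\rho^*p_j$.

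Summing over $O$, and using $n_O\le m$ and \eqref{eq:step},
\[
\rho^*\bigl(1-\tfrac1\beta\bigr)|O|\le\sum_ju_j+m\int\hat y\le\frac{\beta}{\beta-2}\Bigl(\sum_ju_j+Y\Bigr)\le\frac{\beta+2}{\beta-2}\,W_h .
\]
Finally, $(1-\frac1\beta)\frac{\beta-2}{\beta+2}\ge1-\frac5N$.
\end{proof}

\subsection{Rounding without Randomness}

Suppose that every pool has $m=N^4$ machines. We run $N$-\textsc{Reserve} for all $N$ shifts at once. We split each pool into $N$ \emph{groups} of $M=N^3$ machines, one group for each shift. Put $\kappa=(N-1)/N^2$, so that $\kappa m=M-N^2$.

We first describe a random experiment, performed independently for each job. When $J_j$ is released, it has been planned for all shifts for which it is good. It then selects at most one of the following alternatives, whose probabilities sum to at most $N\kappa<1$.
\begin{itemize}
\item If it is rigid for $h$, it takes the placement $I$ in group $h$ with probability $\kappa x_I$.
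\item If it is fluid for $h$, let $i'$ be the level of $p_j$, and let $\bar p$ be $p_j$ rounded up to a multiple of $L_{i'-1}$. With probability $\kappa v_{j,P}/\bar p$ the job joins group $h$ and \emph{waits} in the cell $P$.
\end{itemize}
When the cell $R$ in which a job waits opens, and after the rigid step of $R$, the job picks a uniformly random child of $R$. If the level of $R$ exceeds $i'$, it goes on to wait in that child. If the level is $i'$, its \emph{shadow} is the run of consecutive children of total length $\bar p$ that begins with the chosen one, continued cyclically within $R$. The job is discarded if this run wraps around. Otherwise its placement starts where the shadow starts.

The shadow of a fluid job covers any given point of $P$ with probability $\kappa v_{j,P}/|P|$, which is $\kappa m$ times the drop of $c$ there. Also $p_j/\bar p\ge1-\frac1\beta$, and the run wraps with probability at most $\frac1\beta$. So for a step of either kind that reserves work $w_Z$ in a cell $Z$ on some axis,
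\begin{equation}\label{eq:yield}
\begin{gathered}
\bigl(1-\tfrac2N\bigr)\kappa w_Z\le\E[\text{length of the resulting placements}]\le\kappa w_Z,\\
\E[\text{length of the resulting shadows}]\le2\kappa w_Z .
\end{gathered}
\end{equation}

A job is started at the beginning of its placement if its group has an idle machine. Otherwise it is \emph{blocked} and never runs.

\begin{lemma}\label{lem:round}
The random choices above can be replaced by deterministic online choices so that $\Alg\ge(1-\frac6N)\cdot\frac1N\sum_hW_h$.
\end{lemma}

\begin{proof}
The plans do not depend on the choices. Let $\E$ denote expectation over the whole experiment for the jobs planned so far, and write $\widetilde X=X-\E X$. Let $\E'$ denote expectation when the choices already made are held fixed and the others are random. Different jobs are independent under both.

Fix a shift $h$. An \emph{option} $e$ is a placement that some planned job obtains in group $h$ with positive probability. Let $p_e$ be its length, $s_e$ its starting point and $\mathbf 1_e$ its indicator. We use two counts of planned jobs in group $h$.
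\begin{itemize}
\item $X(\tau)$ is the number of jobs whose shadow covers $\tau$.
\item $X_e$ is the number of jobs, other than the job of $e$, that cover $s_e$. Here jobs from steps before the step of $e$ are counted by their shadows, and the others by their placements.
\end{itemize}
Just before the step of $e$ we had $c(s_e)>0$. So the truncation in line 4 had never acted at $s_e$, and the earlier steps contribute exactly $\kappa m(1-c(s_e))$ to $\E X_e$. Each step from then on contributes at most $\kappa m$ times the amount by which it lowers $c(s_e)$. Hence at all times
\begin{equation}\label{eq:mean}
\E X_e\le\kappa m=M-N^2 .
\end{equation}

Define the potential $\Psi=\sum_h\Psi_h$ by
\[
\Psi_h=\E'\Biggl[\sum_ep_e\mathbf 1_e\Bigl(1-\frac{\widetilde X_e^{\,2}+M-\E X_e}{N^4}\Bigr)-\frac{\kappa m}{N^4}\int c(\tau)\widetilde X(\tau)^2\,d\tau\Biggr].
\]
It starts at $0$ and depends only on what the algorithm knows. Whenever a choice is due, the algorithm takes the outcome that maximizes $\Psi$. The old value is an average over the outcomes, so choices never decrease $\Psi$.

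At the end nothing is random. A blocked option has $X_e\ge M$, so by \eqref{eq:mean} it contributes at most $0$. An option that is run contributes at most $p_e$. Thus $\Alg\ge\Psi$. Since $\kappa(1-\frac5N)\ge\frac1N(1-\frac6N)$, it remains to show that a step reserving work $w$ raises $\Psi$ by at least $(1-\frac5N)\kappa w$.

A step for shift $h$ affects only $\Psi_h$. Let $Z$ range over the cells in which it reserves work: the home on each axis for a rigid step, and the cells $P$ for a fluid step. Just before the step, $Z$ has not opened. By Observation \ref{obs:laminar}, each previously planned job has the same $\E'$-probability of shadowing every point of $Z$. Indeed, rigid shadows and already fixed fluid shadows are unions of children of opened cells, and the shadow of a waiting job is spread uniformly over such a child. So $\E'\widetilde X(\tau)^2$ has a constant value $V_Z$ on $Z$.

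The jobs of the step have made no choices yet. To each count they add independent indicators, whose variance is at most their mean. This has four effects.
\begin{enumerate}
\item For an old option, $\E'\widetilde X_e^{\,2}-\E X_e$ does not increase. As $\mathbf 1_e$ is independent of $X_e$, its term does not decrease.
\item A new option in $Z$ has $\E'\widetilde X_e^{\,2}+M-\E X_e\le V_Z+M$. By \eqref{eq:yield}, these options add at least $\kappa w_Z\bigl(1-\frac2N-(V_Z+M)/N^4\bigr)$.
\item The quantity $m\int_Zc$ drops by at least $w_Z$. This adds at least $\kappa w_ZV_Z/N^4$.
\item Adding the new shadows to $X(\tau)$ then costs at most $\frac{\kappa m}{N^4}\cdot2\kappa w_Z\le\frac2N\kappa w_Z$, by \eqref{eq:yield} and $c\le1$.
\end{enumerate}
The terms with $V_Z$ cancel, and $M/N^4=\frac1N$. Summing over $Z$ gives the required increase.
\end{proof}

\begin{theorem}\label{thm:main}
Let $N\ge6$, and suppose that every pool has at least $N^5$ machines. There is a deterministic algorithm without preemption that is $(\rho^*-\frac{11}N)$-competitive on inputs with $(N+1)^N$-advance-notice and arbitrary deadlines.
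\end{theorem}

\begin{proof}
Divide each pool into pools of exactly $N^4$ machines with the same eligible jobs, and leave the remaining machines unused. These are at most a $\frac1N$ fraction of the pool. We may take them to be its least loaded machines in an optimal schedule, so a $1-\frac1N$ fraction of the optimum survives. Lemmas \ref{lem:fractional} and \ref{lem:round} now give the ratio
\[
\rho^*\bigl(1-\tfrac1N\bigr)\bigl(1-\tfrac5N\bigr)^2\bigl(1-\tfrac6N\bigr)\ge\rho^*\bigl(1-\tfrac{17}N\bigr)\ge\rho^*-\tfrac{11}N.\qedhere
\]
\end{proof}

\section{The limitations of long advance-notice}

We construct random inputs that consist of intervals only, and bound the expected value of every deterministic algorithm on them. Averaging over the coins of a randomized algorithm then gives a single input on which it does no better.

Fix $t\ge0$, a pool size $m$ and $\delta\in(0,\frac13]$, and put $\gamma=\frac23+\delta$. Every job will have $r_j-a_j=tp_j$. To \emph{slice} a time interval $R$, cut it into at least $(\lceil t\rceil+1)/\delta$ equal blocks and discard the first $\lceil t\rceil+1$. This loses at most a $\delta$ fraction of $R$. Any job inside a remaining block is announced strictly after $R$ begins.

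\subsection{A Negative Result for Identical Machines}

We define a random family $H_D(R)$ of jobs for one pool. The family $H_0(R)$ is empty. For $D\ge1$, slice $R$. In each block $[s,s+b)$ put $m$ copies of each of
\[
A=\bigl[s,\;s+\tfrac{1+\delta}2b\bigr)\qquad\text{and}\qquad B=\bigl[s+\tfrac{1-\delta}2b,\;s+b\bigr).
\]
Then toss a fair coin, and add either $H_{D-1}(A\setminus B)$ or $H_{D-1}(B\setminus A)$, as in Figure \ref{fig:block}. All coins are independent.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1cm,y=0.8cm]
\draw[very thick,blue,|-|] (0,2)--(5.3,2) node[midway,above]{$m$ copies of $A$};
\draw[very thick,red,|-|] (4.7,1.3)--(10,1.3) node[midway,above]{$m$ copies of $B$};
\draw[thick,dashed,|-|] (0,0.5)--(4.7,0.5) node[midway,below]{heads: $H_{D-1}(A\setminus B)$};
\draw[thick,dashed,|-|] (5.3,0.5)--(10,0.5) node[midway,below]{tails: $H_{D-1}(B\setminus A)$};
\end{tikzpicture}
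\caption{One block of $H_D(R)$}
\label{fig:block}
\end{figure}

Suppose that a random family on $R$ is part of a larger input whose other jobs are fixed. Call a machine \emph{free} for the family unless the algorithm runs one of those other jobs on it throughout $R$. This is settled by the time $R$ begins, so it does not depend on the coins of the family.

\begin{lemma}\label{lem:H}
Every outcome of $H_D(R)$ has a schedule of value at least $(1-2\delta-2^{-D})m|R|$. A deterministic algorithm with at most $k$ free machines in the pool earns at most $\gamma k|R|$ from $H_D(R)$ in expectation.
\end{lemma}

\begin{proof}
Both claims are trivial for $D=0$, and we use induction. Offline, in each block we run the inner family together with all copies of the job that is disjoint from it. If $o_D\,m|R|$ is the value obtained in this way, then $o_D\ge(1-\delta)\frac{1+o_{D-1}}2$. So $1-o_D\le\delta+\frac12(1-o_{D-1})$, which gives the first claim.

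For the second, consider a block and fix all coins outside it. The algorithm runs some number $x$ of copies of $A$. It decides this before any job of the inner family is announced, so $x$ does not depend on the coins of the block. It then runs $x'\le k-x$ copies of $B$, since $A$ and $B$ overlap.
\begin{description}
\item[Case 1: heads.] At most $k-x$ machines are free for the inner family. The expected value from the block is at most $k|A|+\gamma(k-x)|A\setminus B|$.
\item[Case 2: tails.] At most $k-x'$ machines are free for the inner family. The expected value is at most $(x+x')|A|+\gamma(k-x')|A\setminus B|$. This increases with $x'$, so it is at most $k|A|+\gamma x|A\setminus B|$.
\end{description}
The average of the two bounds is $kb\bigl(\frac{1+\delta}2+\gamma\frac{1-\delta}4\bigr)\le\gamma kb$. Summing over the blocks completes the proof.
\end{proof}

\begin{theorem}\label{thm:neg1}
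For every $t$ and $m$, no randomized algorithm without preemption has ratio greater than $\frac23$ on $m$ identical machines, even for intervals with $t$-advance-notice.
\end{theorem}

\begin{proof}
Lemma \ref{lem:H} with $k=m$ bounds the ratio by $\gamma/(1-2\delta-2^{-D})$. Let $\delta\to0$ and $D\to\infty$.
\end{proof}

\begin{corollary}
For intervals on any number of identical machines, the optimal randomized ratio tends to $\frac23$ as $t\to\infty$.
\end{corollary}

\begin{remark}
On one machine, randomization is needed to pass $\frac12$ even for intervals. Against a deterministic algorithm, the adversary presents one pair $A,B$, sees which job is started, and fills nearly all of that job with very short intervals.
\end{remark}

\subsection{Beyond a Single Pool}

With several pools, the algorithm can also err by running a job in the wrong place. The adversary exploits this first, and finishes with the previous construction.

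\begin{theorem}\label{thm:neg2}
For every $\varepsilon>0$ there is a number $\nu$ such that, for every $t$ and $m$, no randomized algorithm without preemption has ratio greater than $\rho^*+\varepsilon$ on $\nu$ pools of size $m$, even for intervals with $t$-advance-notice.
\end{theorem}

\begin{proof}
Fix an integer $\nu_0\ge1$. For a set $V$ of $\nu\ge\nu_0$ pools we define a random family $G_V(R)$. If $\nu=\nu_0$, it consists of an independent copy of $H_D(R)$ for each pool of $V$, eligible for that pool only. If $\nu>\nu_0$, slice $R$. In each block $R'$ put $m$ jobs that fill $R'$ and are eligible for all of $V$. Then pick $v\in V$ uniformly and independently, and add $G_{V\setminus\{v\}}(R')$.

Offline, the $m$ jobs of a block can all go to $v$. By induction and Lemma \ref{lem:H},
\[
\Opt\ge(1-\delta)^{\nu-\nu_0}(1-2\delta-2^{-D})\,\nu m|R| .
\]

We claim that a deterministic algorithm with $K$ free machines in total in $V$ earns at most $(\alpha_\nu m+\gamma_\nu K)|R|$ in expectation, where
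\[
\gamma_\nu=\frac{\gamma\nu_0}{\nu},\qquad\alpha_\nu=\sum_{i=\nu_0+1}^{\nu}(1-\gamma_i).
\]
For $\nu=\nu_0$ this is Lemma \ref{lem:H}. For $\nu>\nu_0$, consider a block and fix all coins outside it. The algorithm starts $x\le m$ of the jobs that fill the block before it learns anything about $v$. The expected number of machines free for the inner family is then $(1-\frac1\nu)(K-x)$. Since $\gamma_{\nu-1}(1-\frac1\nu)=\gamma_\nu\le1$, the expected value per unit length of the block is at most
\[
x+\alpha_{\nu-1}m+\gamma_\nu(K-x)\le\alpha_\nu m+\gamma_\nu K .
\]
This proves the claim.

Take $K=\nu m$, and let $\delta\to0$ and $D\to\infty$. The competitive ratio is at most
\[
1-\frac{\nu_0}{\nu}\Biggl(\frac13+\frac23\sum_{i=\nu_0+1}^{\nu}\frac1i\Biggr).
\]
With $\nu_0=\lfloor\nu/\sqrt e\rfloor$, the sum tends to $\frac12$ as $\nu\to\infty$, and the bound tends to $1-\frac2{3\sqrt e}$.
\end{proof}

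Combining this with Theorem \ref{thm:main} gives our main conclusion.

\begin{corollary}
Let $\rho(m,t)$ be the best ratio that can be guaranteed, with $t$-advance-notice, for every system whose pools all have at least $m$ machines. For large $t$,
\[
\rho^*-O\Bigl(m^{-1/5}+\frac{\log\log t}{\log t}\Bigr)\le\rho(m,t)\le\rho^* .
\]
This holds for deterministic and for randomized algorithms, and with or without slack.
\end{corollary}

\section{Conclusion, Open Problems and Extensions}

We asked in the title what long advance notice is worth. For a randomized scheduler of intervals on identical machines it is worth $\frac23$ of the optimum. For a scheduler of arbitrary jobs on arbitrarily many large pools it is worth $1-\frac2{3\sqrt e}$, with or without randomization. Without notice, the optimal ratio is $0$ in both settings.

For jobs with slack on many identical machines, our results place the limit between $\rho^*$ and $\frac23$ but do not determine it. Theorem \ref{thm:neg2} does not carry over by replacing pools with time slots, because an algorithm can wait and see whether a slot is empty. We also do not know whether a randomized algorithm can pass $\frac12$ on one machine when jobs have slack.

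Finally, our algorithms use $(1/\varepsilon)^{O(1/\varepsilon)}$-advance-notice to come within $\varepsilon$ of the limits, and as described they do not run in polynomial time. It would be interesting to know whether notice polynomial in $1/\varepsilon$ is enough, and whether the same two constants hold for $C$-benevolent weights.

\end{document}
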